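# Sharp Robustness Limits for System Realization Using a Randomized SVD

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ho-Kalman algorithm turns estimated Markov parameters into a state-space model by means of a singular value decomposition (SVD). Wang and Anderson replaced this step by a randomized SVD, and bounded the loss in robustness by a factor that grows with the size of the Hankel matrix. In this work we find the exact order of the loss. Consider $n\ge2$ states, $p$ outputs, oversampling $l\ge2$, $q$ power iterations, and a sufficiently large Hankel matrix with equally many block rows and columns. Relative to the spectral-norm error in the Markov parameters, randomization multiplies the worst-case Hankel error by a factor of order

$$\kappa=1+\sqrt{\frac{p}{p+l}}\left(\frac{\sqrt{(n+l)(p+l)}}{l}\right)^{1/(2q+1)}.$$

A Gaussian test matrix attains this order, and no data-independent test matrix improves it. When $p$ is at least a constant multiple of $n+l$, the loss reaches the identified model. In that regime, with $q=0$ and fixed $l$, estimating an output matrix of full column rank from least-squares data asymptotically takes more rollouts by a factor at least proportional to the horizon. Changing one line of the Gaussian algorithm removes this last loss.

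## 1 Introduction

System identification builds a dynamical model from input/output records. We consider the linear time-invariant system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,\tag{1}$$

with $n$ states, $m$ inputs and $p$ outputs. The usual procedure estimates the Markov parameters by least squares and passes them to the Ho-Kalman algorithm [2], whose sensitivity to estimation error is well understood [3, 4].

The expensive step is the SVD of a block Hankel matrix. Minster et al. [6] and Wang and Anderson [1] use the randomized SVD of [5] instead. The resulting *stochastic Ho-Kalman algorithm* of [1] has the same convergence rate in the sample size as its deterministic counterpart, and is described there as equally robust. Its perturbation bound, however, contains an extra factor that grows with the horizon. It is natural to ask how much of this factor is real.

For unstructured matrices, sharp results are available. Witten and Candès [7] determine the worst spectral error without power iterations, and Epperly and Webber [8] determine the worst mean-square Frobenius error. Both show that Gaussian test matrices are minimax optimal. Zhang and Tang [9] study power iterations in unstructured signal-plus-noise models. These results do not answer our question. In realization, both signal and noise are block Hankel, and noise is measured on the Markov parameters. The optimality proof in [7] rotates the input at random, which destroys this structure.

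The main contribution of this work is a lower bound that respects the Hankel structure, holds for every data-independent test matrix, and matches a new upper bound. With equally many block rows and columns, and a large enough Hankel matrix, the true worst-case factor is $\kappa$. It depends on neither the horizon nor the number of inputs. For systems with many outputs, we also show that the loss affects the returned model. At low noise we trace it to the formula for $C$, and we correct that formula.

## 2 Preliminaries and Problem Formulation

We write $\|X\|$, $\|X\|_F$, $\sigma_i(X)$, $X^*$ and $X^\dagger$ for the spectral norm, Frobenius norm, singular values, adjoint and pseudoinverse. The rank-$n$ truncated SVD is $X_{[n]}$. The letter $c$ denotes a positive absolute constant. As in [1], hats mark the deterministic algorithm and tildes the stochastic one.

### 2.1 System identification

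Fix a horizon $T=2M+1$, which is the case $T_1=T_2=M$ of [1]. The Markov matrix is $G=[G_0,\dots,G_{2M}]\in\mathbb R^{p\times mT}$, where $G_0=D$ and $G_t=CA^{t-1}B$. Set

$$L=[G_{i+j-1}]_{i,j=1}^M,\qquad H^+=[G_{i+j}]_{i,j=1}^M .$$

All systems are assumed to satisfy $\operatorname{rank}L=n$. Let $L=U\Sigma V^*$ be the compact SVD. Choose state coordinates in which the observability and controllability matrices are $O=U\Sigma^{1/2}$ and $Q=\Sigma^{1/2}V^*$. Then $H^+=OAQ$, $C=J_p^*O$ and $B=QJ_m$, where $J_d$ consists of the first $d$ columns of the identity of size $dM$.

### 2.2 System realization via noisy Markov parameters

Let $\hat G=G+\Delta$ be an estimate, with Hankel matrices $\hat H=L+E$ and $\hat H^+=H^++E^+$. Put $\epsilon=\sqrt M\|\Delta\|$. Each of the $M$ block rows of $E$ or $E^+$ is a submatrix of $\Delta$, which has $p$ rows. Hence

$$\|E\|,\ \|E^+\|\le\epsilon,\qquad \|E\|_F^2\le p\,\epsilon^2.\tag{2}$$

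> **Algorithm 1: Stochastic Ho-Kalman Algorithm [1]**
>
> 1. Draw a test matrix $\Omega$ of size $mM\times(n+l)$, independently of the data.
> 2. Let $P$ be an orthonormal basis for the range of the sketch $(\hat H\hat H^*)^q\hat H\Omega$.
> 3. Compute $\tilde L=(PP^*\hat H)_{[n]}=\tilde U\tilde\Sigma\tilde V^*$. Set $\tilde O=\tilde U\tilde\Sigma^{1/2}$ and $\tilde Q=\tilde\Sigma^{1/2}\tilde V^*$.
> 4. Return $\tilde A=\tilde O^\dagger\hat H^+\tilde Q^\dagger$, $\tilde B=\tilde QJ_m$, $\tilde C=J_p^*\tilde O$ and $\tilde D=\hat G_0$.

We write $\tilde G$ for the Markov matrix of the returned model. The deterministic algorithm is the case $P=I$, and it satisfies $\|L-\hat L\|\le2\epsilon$ [3]. For Gaussian $\Omega$ and $q=0$, Lemma 4 of [1] gives

$$\mathbb E\|L-\tilde L\|\le2\left(2+\sqrt{\frac n{l-1}}+\frac{e\sqrt{n+l}}{l}\sqrt{\min\{p,m\}M-n}\right)\epsilon.\tag{3}$$

This leads to the question we study:

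- *How far can (3) be improved, by a better analysis or by a better test matrix?*

Throughout, $n,l\ge2$ and $q\ge0$ are integers, and

$$k=n+l,\qquad\gamma=2q+1,\qquad R=\frac{\sqrt{k(p+l)}}{l}\ge1,\qquad\kappa=1+\sqrt{\frac p{p+l}}\,R^{1/\gamma}.$$

**Theorem 1 (informal).** *Suppose $\min\{p,m\}M\ge8(n+p+l)$. The smallest worst-case value of $\mathbb E\|L-\tilde L\|/\epsilon$ over all distributions of $\Omega$ has order $\kappa$, and the Gaussian distribution attains this order. For the deterministic algorithm, the worst-case value lies between $1/2$ and $2$.*

## 3 Randomized Singular Value Decomposition

### 3.1 Gaussian test matrices

Our upper bound uses the following estimate.

**Theorem 2 ([5, Corollary 10.10]).** *Let $X$ be a real matrix with singular values $\sigma_i$. Let $j,b\ge2$, with $j+b$ at most the smaller dimension of $X$. If $\Omega$ is standard Gaussian with $j+b$ columns and $P$ is an orthonormal basis for the range of $(XX^*)^qX\Omega$, then*

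$$\mathbb E\|(I-PP^*)X\|\le\Bigg[\Big(1+\sqrt{\tfrac j{b-1}}\Big)\sigma_{j+1}^{\gamma}+\frac{e\sqrt{j+b}}{b}\Big(\sum_{i>j}\sigma_i^{2\gamma}\Big)^{1/2}\Bigg]^{1/\gamma}.$$

### 3.2 Arbitrary test matrices

We cannot rotate a Hankel matrix, but we can choose at random which oscillating modes belong to the system and which to the noise. Real modes occupy two dimensions, so we need a statement about random pairs of rows.

Let $W$ have $2K$ rows, grouped in pairs $W_1,\dots,W_K$. For $\mathcal S\subseteq\{1,\dots,K\}$, let $W_{\mathcal S}$ collect the corresponding pairs, and put

$$s(\mathcal S)=\min_{\|x\|=1}\|W_{\mathcal S}^*x\|.$$

This quantity cannot increase when $\mathcal S$ grows.

**Lemma 3 (Random modes).** *Let $\nu=\lfloor n/2\rfloor$, $r\ge2l$ and $K=\nu+r$. Let $W\in\mathbb C^{2K\times k}$ satisfy $\|W\|\le1$. If $\mathcal S$ is a uniformly random $\nu$-subset, then with probability at least $3/4$,*

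$$s(\mathcal S)\le\frac{750\,l}{\sqrt{kr}}.$$

*Proof.* See Appendix A.1.

Averaging alone gives only $O(\sqrt{k/K})$, which misses the effect of small oversampling. Universal moment bounds for random subframes appear in [10]. Our proof tests one row against the span of the others, as Rudelson and Vershynin [11] do for matrices with independent entries. A dimension count takes the place of independence.

## 4 Main Results

**Theorem 4 (Upper bound).** *Let $\Omega$ be standard Gaussian and $n+l\le\min\{p,m\}M$. For every system and every $\hat G$,*

$$\mathbb E\|L-\tilde L\|\le12\,\kappa\,\epsilon .$$

*Proof.* See Appendix A.2.

For $q=0$ we have $\kappa=1+\sqrt{p(n+l)}/l$. When $p\le m$ and $l$ is fixed, this improves (3) by a factor of order $\sqrt M$. The reason is (2): a Hankel perturbation cannot have more than $O(p)$ singular values comparable to $\epsilon$. The next result shows that no further improvement in order is possible.

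**Theorem 5 (Lower bound).** *Suppose $\min\{p,m\}M\ge8(n+p+l)$. For every distribution of a real or complex test matrix $\Omega$, there are a real system and an estimate $\hat G\ne G$ such that, with probability at least $3/4$,*

$$\|L-\tilde L\|\ge\frac{\sigma_n(L)}{\sqrt2}\ge c\,\kappa\,\epsilon.\tag{4}$$

*If $p\ge8(n+l)$, then on the same event*

$$\|G-\tilde G\|\ge\frac{\|G\|}{\sqrt2}\ge c\,\kappa\,\|\Delta\|.\tag{5}$$

*When $\kappa$ exceeds an absolute constant, the deterministic algorithm recovers this system exactly from the same $\hat G$.*

*Proof.* See Appendix A.3.

Theorems 4 and 5 also locate the threshold for the hypothesis $\mathbb E\|L-\tilde L\|\le\sigma_n(L)/2$ of the robustness theorem in [1]. With a Gaussian test matrix, it holds once $\sigma_n(L)\ge24\kappa\epsilon$. With any test matrix, it can fail while $\sigma_n(L)\ge c\kappa\epsilon$.

**Remark 1.** Theorem 5 covers Fourier, sparse and deterministic test matrices. Inequality (4) holds for any approximation whose columns lie in the range of the sketch. The examples have poles on the unit circle, which [1] permits. The bound $\|L-\tilde L\|\ge c\kappa\epsilon$ also holds for Schur stable systems (Appendix A.3).

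Below the threshold, the model can be protected even though $\tilde L$ cannot. Replace $\tilde C$ by

$$\check C=[\hat G_1,\dots,\hat G_M]\,\tilde Q^\dagger.\tag{6}$$

This costs $O(pmMn)$ operations. With an exact SVD, (6) equals the usual formula. With a randomized SVD, it amounts to one more view of the matrix, as in [14], restricted to a single block row.

**Theorem 6 (Corrected realization).** *Write $\sigma=\sigma_n(L)$ and suppose $\epsilon\le\sigma/4$. For any $\Omega$ and $q$, whenever $\|L-\tilde L\|\le\sigma/2$, there is an invertible $S$ with*

$$\|S^{-1}\tilde AS-A\|\le\frac{2(1+\|A\|)\epsilon}{\sigma},\qquad\|S^{-1}\tilde B-B\|\le\frac{2\epsilon}{\sqrt\sigma}+\frac{2\|B\|\epsilon}{\sigma},\qquad\|\check CS-C\|\le\frac{2\|\Delta\|}{\sqrt\sigma}.$$

*Proof.* See Appendix A.4.

Bounds linear in the noise are known for the deterministic algorithm [4]. The point here is that $\kappa$ does not appear. Under the assumptions of Theorem 4, it enters only through the probability that the hypothesis fails, which is at most $24\kappa\epsilon/\sigma$.

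Finally, the loss is not confined to adversarial perturbations. Take the data model of [1]: $N$ independent rollouts of length $T$ from $x_0=0$, with $u_t,w_t,v_t$ independent, centered, white Gaussian sequences. Their variances are $\sigma_u^2>0$, $\sigma_w^2\ge0$ and $\sigma_v^2>0$. Let $\hat G$ be the least-squares estimate (Appendix B), and put $\eta^2=\sigma_v^2/(\sigma_u^2NT)$. We measure an estimate $C'$ by

$$\operatorname{err}(C')=\min_{S\in\mathbb R^{n\times n}}\|(C-C'S)Q\|.$$

This does not depend on state coordinates. It is a lower bound on the Markov matrix error of every model with output matrix $C'$.

**Theorem 7 (Sample size).** *Let $q=0$, $M\ge3$, $p\ge32(n+l)$ and $mM\ge16(n+l)$.*

*(a) Let $\Omega$ be standard Gaussian. For every system with $\operatorname{rank}C=n$ and all sufficiently large $N$, with probability at least $2/3$,*

$$\operatorname{err}(\tilde C)\ge c\,\frac{\sqrt{(n+l)mM}}{l}\,\eta\sqrt p,\qquad\operatorname{err}(\hat C)\le3\eta\sqrt p,\qquad\operatorname{err}(\check C)\le3\eta\sqrt p.$$

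*(b) For every distribution of a real $\Omega$, there is a system with $\operatorname{rank}C=n$ for which the first two inequalities hold in the same sense.*

*Proof.* See Appendix A.5.

In this regime, the uncorrected algorithm needs at least of order $(n+l)mM/l^2$ times as many rollouts as the deterministic one to estimate $C$. With a Gaussian test matrix, formula (6) closes the gap.

## 5 Examples

### 5.1 Systems built from orthogonal modes

A *mode* $j$ has an input $i_j$ and a frequency $\omega_j=2\pi f_j/M$, where $f_j$ is an integer with $1\le f_j<M/2$. Distinct modes have distinct pairs $(f_j,i_j)$. Let $A_j$ be the planar rotation by $\omega_j$, and let $B_j=e_1e_{i_j}^*\in\mathbb R^{2\times m}$. We use two kinds of output matrix.

- **Shared outputs:** $C_j=e_{o_j}e_1^*$, where modes of equal frequency have different outputs $o_j$.
- **Private outputs:** $\sqrt2\,C_j$ consists of two coordinate vectors from $e_1,\dots,e_{p-1}$ that no other mode uses.

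Let $O_j$ and $Q_j$ be the $M$-step observability and controllability matrices of mode $j$. Discrete Fourier orthogonality gives, in both cases,

$$O_i^*O_j=Q_iQ_j^*=\tfrac M2\,\delta_{ij}I_2.\tag{7}$$

For $K$ modes, put $\mathcal O=\sqrt{2/M}\,[O_1,\dots,O_K]$ and $\mathcal Q=\sqrt{2/M}\,[Q_1^*,\dots,Q_K^*]^*$. Then $\mathcal O$ and $\mathcal Q^*$ have orthonormal columns.

When $n$ is odd, we also use the scalar mode $(A_0,B_0,C_0)=(1,e_1^*/\sqrt2,e_p/\sqrt2)$. Its observability and controllability vectors have squared norm $M/2$ and are orthogonal to those of the other modes.

Given a $\nu$-subset $\mathcal S$ and a gain $a\ge1$, the true system is the parallel connection of the modes in $\mathcal S$, together with the scalar mode if $n$ is odd. Its output matrix is multiplied by $a$, and $D=0$. The remaining modes form the perturbation:

$$\Delta_0=0,\qquad\Delta_t=\sum_{j\notin\mathcal S}C_jA_j^{t-1}B_j\quad(1\le t\le2M).$$

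By (7) and periodicity, $L$ has exactly $n$ nonzero singular values, all equal to $aM/2$, and

$$\Delta\Delta^*=M\sum_{j\notin\mathcal S}C_jC_j^*.\tag{8}$$

### 5.2 Oversampling and power iteration effects

Under the size condition of Theorem 5, deterministic worst-case robustness is retained up to a constant exactly when $\kappa=O(1)$. Without power iterations, this requires

$$l\gtrsim p+\sqrt{np},$$

and this much oversampling suffices. Even a single-input, single-output system needs $l$ of order $\sqrt n$. If $l$ is held fixed, then $q$ of order $\log(np)$ is necessary and sufficient.

The table evaluates the two upper bounds, divided by $\epsilon$, at three problem sizes adapted from [1], with $l=10$ and $q=0$.

| $(n,m,p,M)$ | Bound (3) | Theorem 4 |
|---|---|---|
| $(30,20,10,45)$ | 78 | 36 |
| $(100,80,50,250)$ | 646 | 101 |
| $(200,150,100,300)$ | 1373 | 186 |

The constants in our lower bounds are of order $10^{-4}$ and have not been optimized. Those bounds describe growth with dimension and do not predict errors at these sizes.

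## 6 Conclusion

For sufficiently large Hankel matrices with equally many block rows and columns, we have determined the worst-case Hankel error of the stochastic Ho-Kalman algorithm up to an absolute constant. The additional horizon factor in the earlier bound can be removed, while the factor $\kappa$ remains for every data-independent test matrix.

Our lower bounds on the returned model require $p$ to be at least a constant multiple of $n+l$. We have not settled the case of fewer outputs, the exact noise level at which the corrected model fails, or the corresponding limits for block Krylov methods.

## Appendix A: Proofs

### A.1 Proof of Lemma 3

Append a zero column to $W$ if $k$ is odd. Then $W$ has $2(\nu+d)$ columns, where $d=\lceil k/2\rceil-\nu$ satisfies $1\le d\le l$. Since $\nu+d\ge k/2$, it suffices to show that, with probability at least $3/4$,

$$s(\mathcal S)\le\frac{500\,d}{\sqrt{(\nu+d)r}}.\tag{9}$$

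*Case $\nu<14d$.* For a random $j\in\mathcal S$ we have $s(\mathcal S)^2\le\|W_j\|_F^2/2$, and the right side has mean at most $(\nu+d)/K$. By Markov's inequality, with probability at least $3/4$,

$$s(\mathcal S)^2\le\frac{4(\nu+d)}{K}\le\frac{900\,d^2}{(\nu+d)r}.$$

*Case $\nu\ge14d$.* Draw uniformly random disjoint sets $\mathcal S_0$ and $\mathcal I$ of sizes $\nu-14d$ and $16d$. Their union $\mathcal U$ has size $\nu+2d\le K$. Put

$$s_*=\min_{j\in\mathcal I}s(\mathcal S_0\cup\{j\}).$$

The matrix $W_{\mathcal U}$ has $2d$ more rows than columns. We may therefore choose, as a function of $\mathcal U$ alone, a matrix $Z$ with $2d$ orthonormal rows and $ZW_{\mathcal U}=0$. Split its columns as $Z=[Z_0,Z_{\mathcal I}]$. Given $\mathcal U$, the set $\mathcal I$ is a uniform subset of it, so

$$\mathbb E\|Z_{\mathcal I}\|_F^2=2d\cdot\frac{16d}{\nu+2d}.\tag{10}$$

If the rows of $W_{\mathcal S_0}$ are dependent, then $s_*=0$, and we set $\Pi=0$. Otherwise let $\Pi$ be the orthogonal projector onto the kernel of $W_{\mathcal S_0}$, which has dimension $30d$. In both cases $\|W\Pi\|_F^2\le30d$. Conditioning on $\mathcal S_0$ gives

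$$\mathbb E\|W_{\mathcal I}\Pi\|_F^2\le30d\cdot\frac{16d}{r}.\tag{11}$$

Suppose the rows are independent. Write $W_{\mathcal I}=\Psi W_{\mathcal S_0}+W_{\mathcal I}\Pi$ and set $\Phi=[-\Psi,I]$, so that $\Phi W_{\mathcal U}=W_{\mathcal I}\Pi$. The two rows of $\Phi$ indexed by $j$ are supported on $\mathcal S_0\cup\{j\}$. Applying the definition of $s$ to each row and summing gives

$$s_*\|\Phi\|_F\le\|W_{\mathcal I}\Pi\|_F.$$

Multiplying $ZW_{\mathcal U}=0$ on the right by $I-\Pi$ gives $(Z_0+Z_{\mathcal I}\Psi)W_{\mathcal S_0}=0$. Independence of the rows then implies $Z=Z_{\mathcal I}\Phi$. Hence

$$2d=\operatorname{Tr}(Z_{\mathcal I}\Phi Z^*)\le\|Z_{\mathcal I}\|_F\|\Phi\|_F.$$

Thus in all cases $s_*\le\|W_{\mathcal I}\Pi\|_F\|Z_{\mathcal I}\|_F/(2d)$. By Cauchy–Schwarz, (10) and (11),

$$\mathbb E s_*\le\frac{62\,d}{\sqrt{(\nu+d)r}}.$$

So $s_*$ is at most the right side of (9) with probability at least $7/8$.

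Now form $\mathcal S$ by adding to $\mathcal S_0$ a uniformly random $14d$-subset of $\mathcal I$. Then $\mathcal S$ is a uniform $\nu$-subset. With conditional probability at least $7/8$ it contains an index attaining $s_*$, in which case $s(\mathcal S)\le s_*$. Since $(7/8)^2>3/4$, (9) follows. ∎

### A.2 Proof of Theorem 4

Weyl's inequality gives $\sigma_{n+i}(\hat H)\le\sigma_i(E)$. In particular $\|PP^*\hat H-\tilde L\|\le\sigma_{n+1}(\hat H)\le\epsilon$, so

$$\|L-\tilde L\|\le2\epsilon+\|(I-PP^*)\hat H\|.$$

We move part of the oversampling into the target rank, a standard device [12]. Put $h=\lfloor l/2\rfloor-1$, $j=n+h$ and $b=l-h$. Then $h+1\ge l/3$ and $b-1\ge l/2$. By (2),

$$\sigma_{j+1}(\hat H)\le\sigma_{h+1}(E)\le\epsilon\sqrt{\min\{1,3p/l\}}\le\beta:=2\epsilon\sqrt{\frac p{p+l}},$$

and

$$\sum_{i>j}\sigma_i(\hat H)^{2\gamma}\le\beta^{2\gamma-2}p\,\epsilon^2=\beta^{2\gamma}\,\frac{p+l}4.$$

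The bracket in Theorem 2 is therefore at most

$$\beta^\gamma\big(1+\sqrt{2k/l}+eR\big)\le6R\beta^\gamma.$$

It follows that $\mathbb E\|(I-PP^*)\hat H\|\le6\beta R^{1/\gamma}=12(\kappa-1)\epsilon$. ∎

### A.3 Proof of Theorem 5

*Choice of modes.* Let $\mu=\min\{p,m\}$. We use the first $\mu$ inputs and list the modes in order of frequency. The number available is $\mu\lfloor(M-1)/2\rfloor\ge\mu M/4\ge2(n+p+l)$. We keep the first $K=\nu+r$, with $r$ chosen as follows.

- If $p<8k$, take $r=p+2l$ and shared outputs. Given $\mathcal S$, assign the outputs $1,\dots,p,1,\dots$ cyclically to the modes outside $\mathcal S$, in order. At most $\mu\le p$ modes share a frequency, so at each frequency these outputs are distinct, and the modes in $\mathcal S$ can be given unused ones. By (8), $\|\Delta\|^2=M\lceil r/p\rceil$.
- If $p\ge8k$, take $K=\lfloor(p-1)/2\rfloor$ and private outputs. Then $r\ge7p/16$ and $\|\Delta\|^2=M/2$.

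In both cases,

$$r\ge\max\{2l,(p+l)/3\},\qquad\epsilon\le M\sqrt{2(p+l)/p},\tag{12}$$

and $\mathcal Q$ does not depend on $\mathcal S$.

*Case $\kappa>2601$.* Here $R>2600$. Put $s_0=1300/R<1/2$ and $a=(2s_0)^{-1/\gamma}>1$. Let $\Lambda$ be diagonal, equal to $a$ on the coordinates in $\mathcal S$ and to $1$ elsewhere. By (7),

$$\mathcal O^*(\hat H\hat H^*)^q\hat H\Omega=(M/2)^\gamma\Lambda^\gamma\mathcal Q\Omega.\tag{13}$$

Let $W$ be an orthonormal basis for the range of $\mathcal Q\Omega$, padded with zeros to $k$ columns. For every fixed $\Omega$, Lemma 3 and (12) give $s(\mathcal S)\le s_0$ for at least three quarters of the sets $\mathcal S$. By averaging, some fixed $\mathcal S$ satisfies $s(\mathcal S)\le s_0$ with probability at least $3/4$ over $\Omega$. We use this $\mathcal S$ and work on this event.

Take a unit vector $x$ supported on $\mathcal S$ with $\|W^*x\|\le s_0$, and put $z=x-WW^*x$. Then

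$$z^*\mathcal Q\Omega=0,\qquad\|z_{\mathcal S}\|\ge\tfrac12,\qquad\|z_{\mathcal S^c}\|\le s_0.$$

The vector $\xi=\Lambda^{-\gamma}z$ satisfies $\|\xi_{\mathcal S}\|=2s_0\|z_{\mathcal S}\|\ge\|\xi_{\mathcal S^c}\|$. By (13), $y=\mathcal O\xi$ is orthogonal to the sketch, so $y^*\tilde L=0$. Hence

$$\|L-\tilde L\|\ge\frac{\|y^*L\|}{\|y\|}=\frac{aM}2\,\frac{\|\xi_{\mathcal S}\|}{\|\xi\|}\ge\frac{\sigma_n(L)}{\sqrt2}.$$

Since $a\ge R^{1/\gamma}/2600$, (12) gives $\sigma_n(L)/\sqrt2\ge(\kappa-1)\epsilon/10400$. This proves (4).

With private outputs, $\mathcal C=\sqrt2\,[C_1,\dots,C_K]$ has orthonormal columns and $J_p^*\mathcal O=\mathcal C/\sqrt M$. Put $\psi=\mathcal C\xi$. The columns of $\tilde O$ are combinations of the columns of $\mathcal O$ and of the observability vector of the scalar mode. The latter uses only the output $e_p$, which is orthogonal to $\psi$. Therefore

$$\psi^*\tilde C=y^*\tilde O/\sqrt M=0.$$

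Since $\tilde D=0$, we get $\psi^*\tilde G=0$. The computation in (8) also gives $\|G\|=a\sqrt{M/2}=a\|\Delta\|$ and $\|\psi^*G\|=\|G\|\,\|\xi_{\mathcal S}\|$. As $\|\psi\|=\|\xi\|$, (5) follows.

Because $a>1$, (7) gives $\hat L=L$. Moreover, $E^+=\sum_{j\notin\mathcal S}O_jA_jQ_j$ has range orthogonal to that of $L$. The deterministic algorithm thus returns the true system up to similarity.

*Case $\kappa\le2601$.* Take any $\mathcal S$ and $a=1$. This time let $\hat G$ be the Markov matrix of the true system with one two-dimensional mode deleted. Then $\epsilon\le M$ and $\operatorname{rank}\hat H=n-2$, so

$$\|L-\tilde L\|\ge\sigma_n(L)=M/2\ge\epsilon/2.$$

With private outputs, $\tilde G$ vanishes on the two outputs of the deleted mode, so $\|G-\tilde G\|\ge\|\Delta\|=\|G\|$. This proves (4) and (5). The same example gives the deterministic lower bound in Theorem 1. ∎

*Stable systems.* Replace every $A_j$ by $\rho A_j$ with $\rho<1$, and include any scalar mode in $\mathcal O_\rho$, $\mathcal Q_\rho$ and $\Lambda$. In the first case, the sketch is a multiple of $\mathcal O_\rho\Theta_\rho\mathcal Q_\rho\Omega$, where $\Theta_\rho\to\Lambda^\gamma$ as $\rho\to1$. Since $\mathcal Q_\rho$ does not depend on $\mathcal S$, Lemma 3 supplies $z$ as before, with zero on the scalar mode. The vector $(\Theta_\rho^{-1}\mathcal O_\rho^\dagger)^*z$ is orthogonal to the sketch. It converges to $\mathcal O\Lambda^{-\gamma}z$ uniformly over $\|z\|\le1$ and over $\mathcal S$. Hence $\|L-\tilde L\|\ge c\kappa\epsilon$ persists, with a smaller constant, for $\rho$ close to $1$. The second case uses only ranks and continuity.

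### A.4 Proof of Theorem 6

The hypothesis implies $\operatorname{rank}\tilde L=n$ and

$$\|(I-\tilde U\tilde U^*)U\|\le\|L-\tilde L\|/\sigma\le\tfrac12,$$

and likewise for $V$. So the singular values of $\tilde U^*U$ and $V^*\tilde V$ are at least $\sqrt3/2$. Define

$$X=\Sigma^{-1/2}(\tilde U^*U)^{-1}\tilde U^*,\qquad Y=\tilde V(V^*\tilde V)^{-1}\Sigma^{-1/2}.$$

Then $XO=QY=I$ and $\|X\|^2,\|Y\|^2\le4/(3\sigma)$. With $S_1=\tilde O^\dagger O$ and $S=(Q\tilde Q^\dagger)^{-1}$, we have $\tilde O^\dagger=S_1X$ and $\tilde Q^\dagger S=Y$.

The columns of $\tilde U$ are left singular vectors of $PP^*\hat H$ and lie in the range of $P$. Hence $\tilde Q=\tilde O^\dagger\hat H$. Multiplying on the right by $Y$ gives $S^{-1}=S_1\Theta$, where $\Theta=I+XEY$. Substituting,

$$S^{-1}\tilde AS=\Theta^{-1}(A+XE^+Y),\qquad S^{-1}\tilde B=\Theta^{-1}(B+XEJ_m),\qquad\check CS=C+J_p^*EY.\tag{14}$$

By (2), both $\|XEY\|$ and $\|XE^+Y\|$ are at most $4\epsilon/(3\sigma)\le1/3$, so $\|\Theta^{-1}\|\le3/2$. Also $\|J_p^*E\|\le\|\Delta\|$. Subtracting $A$, $B$ and $C$ in (14) gives the three bounds. ∎

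### A.5 Proof of Theorem 7

*The test matrix.* Let $\Omega_0$ have $k$ orthonormal columns whose span contains the range of $\Omega$. Put $s=\min_{\|x\|=1}\|\Omega_0^*Vx\|$.

Use all $K=m\lfloor(M-1)/2\rfloor\ge mM/4$ modes of Section 5.1, so that $r=K-\nu\ge mM/8\ge2l$. Apply Lemma 3 to $W=\mathcal Q\Omega_0$ and average over $\Omega$. This gives a set $\mathcal S$ whose system, with private outputs assigned to the modes in $\mathcal S$, has $\operatorname{rank}C=n$ and satisfies

$$\mathbb P(s\le s_1)\ge\tfrac34,\qquad s_1=\frac{2200\,l}{\sqrt{kmM}}.\tag{15}$$

This is the system for (b). For Gaussian $\Omega$, the law of $s$ does not depend on $V$, so (15) holds for every system.

*The noise.* All limits below are as $N\to\infty$. Appendix B shows that $\Delta=O_P(\eta)$ and $J_p^*E=C\Gamma+\Xi$, with $\Gamma,\Xi=O_P(\eta)$. Given the inputs, the rows of $\Xi$ are independent centered Gaussian vectors. Their common covariance lies between $\eta^2I$ and $2\eta^2I$ with probability tending to one.

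For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $\sigma_1>\sqrt a+\sqrt b+t$ and $\sigma_b<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$ [13, Theorem II.13]. Let $U_\perp$ be an orthonormal basis for the orthogonal complement of the range of $C$. Take $t=0.3\sqrt p$ and use $p\ge32k\ge128$. With probability at least $0.98-o(1)$,

$$\sigma_k(U_\perp^*\Xi\Omega_0)\ge\tfrac12\eta\sqrt p,\qquad\|\Xi V\|\le2.1\,\eta\sqrt p.\tag{16}$$

*Lower bound.* Let $F=CQ$, which has rank $n$. Since $q=0$, the range of $\tilde C$ lies in that of

$$Z=J_p^*\hat H\Omega_0=(F+C\Gamma+\Xi)\Omega_0.$$

Let $x$ attain $s$. Choose a unit vector $\phi$ in the range of $C$ with $F^*\phi=fVx$, where $f\ge\sigma_n(F)>0$. Then $\|Z^*\phi\|\le fs+O_P(\eta)$. Since $U_\perp^*Z=U_\perp^*\Xi\Omega_0$, (16) gives a vector $\zeta$ with

$$Z^*U_\perp\zeta=Z^*\phi,\qquad\|\zeta\|\le\frac{2fs}{\eta\sqrt p}+O_P(1).$$

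The vector $\psi=\phi-U_\perp\zeta$ satisfies $\psi^*\tilde C=0$ and $\|\psi^*F\|=f$. Hence

$$\operatorname{err}(\tilde C)\ge\frac f{1+\|\zeta\|}\ge\left(\frac{2s}{\eta\sqrt p}+O_P(1)\right)^{-1}.$$

On the events in (15) and (16), this is at least $\eta\sqrt p/(3s_1)$, outside a set of probability $o(1)$.

*Upper bounds.* For Gaussian $\Omega$, Theorem 4 gives $\tilde L\to L$ in probability, so $Y\to Q^\dagger$ in the notation of Appendix A.4. By (14),

$$\check CS(I+\Gamma Y)^{-1}=C+\Xi Y(I+\Gamma Y)^{-1}.$$

Therefore

$$\operatorname{err}(\check C)\le\|\Xi Y(I+\Gamma Y)^{-1}Q\|\le\|\Xi V\|+o_P(\eta).$$

The same argument with $P=I$ applies to $\hat C$, because $\hat L\to L$. Now use (16). The required events hold together with probability at least $0.73-o(1)$, which exceeds $2/3$ for large $N$. ∎

## Appendix B: Markov Parameter Estimation by Least Squares

Collect the outputs of all rollouts as the columns of $\mathbf Y\in\mathbb R^{p\times NT}$. The column of $\mathbf U\in\mathbb R^{mT\times NT}$ for time $t$ of a rollout stacks $u_t,u_{t-1},\dots,u_0$, followed by zeros. Then

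$$\mathbf Y=G\mathbf U+C\mathbf X+\mathbf V,$$

where $\mathbf X$ is the state response to the process noise and $\mathbf V$ is the measurement noise. The least-squares estimate $\hat G=\mathbf Y\mathbf U^*(\mathbf U\mathbf U^*)^{-1}$ has error

$$\Delta=(C\mathbf X+\mathbf V)\mathbf U^*(\mathbf U\mathbf U^*)^{-1}.$$

By the law of large numbers,

$$\mathbf U\mathbf U^*/N\to\sigma_u^2\operatorname{diag}(T,T-1,\dots,1)\otimes I_m.$$

The rollouts are independent, and the noises are centered and independent of the inputs. Both contributions to $\Delta$ are therefore $O_P(N^{-1/2})$. Restricting them to the blocks $t=1,\dots,M$ defines $C\Gamma$ and $\Xi$.

Given $\mathbf U$, the rows of $\mathbf V\mathbf U^*(\mathbf U\mathbf U^*)^{-1}$ are independent with law $\mathcal N(0,\sigma_v^2(\mathbf U\mathbf U^*)^{-1})$. After division by $\eta^2$, this covariance converges to $\operatorname{diag}\big(T/(T-t)\big)_{t=0}^{T-1}\otimes I_m$. For $1\le t\le M$, the entries lie strictly between $1$ and $2$, as required in Appendix A.5.
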